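# EXTRANEOUS ATTRACTING CYCLES OF THE RELAXED NEWTON'S METHOD IN SEVERAL VARIABLES FOR ALL SMALL RELAXATION PARAMETERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For a generic complex polynomial in one variable, the relaxed Newton's method converges to a root from almost every starting point once the relaxation parameter $\lambda>0$ is small enough. We prove that in two variables the opposite holds. For an open and dense set of complex polynomial systems of degrees $d_1\ge3$ and $d_2\ge2$, the method has an attracting cycle containing no solution for every sufficiently small $\lambda\ne0$. For a residual set of such systems, the number of these cycles tends to infinity as $\lambda\to0$. In every dimension $n\ge2$ and in sufficiently high degree, a nonempty open set of systems has such a cycle for every $0<\lambda<2$. Genericity is meant in the topological sense, and we do not claim full measure.

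2020 *Mathematics Subject Classification.* 65H10, 37F80, 37G25.

*Key words and phrases.* Relaxed Newton's method, polynomial system, general convergence, attracting cycle, cusp, homoclinic tangency.

## 1. Introduction

When Newton's method fails to solve an equation $F(x)=0$, the usual remedy is to shorten its steps. This leads to the *relaxed Newton's method*

$$x_{k+1}=N_\lambda(x_k),\qquad N_\lambda(x)=x-\lambda F'(x)^{-1}F(x).\tag{1}$$

Argyros, Gutiérrez, Magreñán and Romero [1] developed a local and a Kantorovich-type semilocal theory of (1) for $0<\lambda<2$. Their hypotheses place $x_0$ near a solution. Here we ask whether relaxation can remove the need for a good starting point: *given $F$, is there a $\lambda$ for which (1) converges to a solution from almost every $x_0$?*

For polynomial maps $F:\mathbb C^n\to\mathbb C^n$ there is good reason to expect so. Method (1) is Euler's scheme for the Newton flow $\dot x=-F'(x)^{-1}F(x)$, along which $F(x(t))=e^{-t}F(x_0)$ (see [15]). Suppose that $F$ is proper with simple zeros, which is the generic case. For almost every $x_0$, the segment from $F(x_0)$ to $0$ misses the critical values, so the flow converges to a solution.

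In one variable the expectation is correct for generic polynomials. If the Newton flow is nondegenerate, then (1) converges almost everywhere for all small $\lambda>0$; see Saupe [14] and Flexor and Sentenac [4]. By McMullen's theorem [10], no single $\lambda$ serves all generic polynomials of a given degree $d\ge4$. Bad polynomials for a given $\lambda$ are studied in [3], [7], [12] and [13], and Sumi [16] restores convergence with random complex parameters. Much less is known in several variables, where the basic reference is the study of two quadratic equations by Hubbard and Papadopol [9].

Our goal is to show that the answer is negative in two variables, and that it is negative for generic systems. Let $\mathcal P(d_1,\dots,d_n)$ be the space of complex polynomial maps of $\mathbb C^n$ with $\deg F_i\le d_i$. A periodic orbit of $N_\lambda$ is an *extraneous attracting cycle* if $F'$ is invertible along it, it contains no zero of $F$, and all its multipliers have modulus less than one. It attracts an open set of starting points.

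**Theorem 1.** *Let $d_1\ge3$, $d_2\ge2$ and $\nu\ge1$. There is an open and dense set $\mathcal O_\nu\subset\mathcal P(d_1,d_2)$ such that every $F\in\mathcal O_\nu$ has the following properties.*

(i) *There is $\lambda_0=\lambda_0(F,\nu)>0$ such that $N_\lambda$ has at least $\nu$ extraneous attracting cycles for every real or complex $\lambda$ with $0<|\lambda|\le\lambda_0$.*

(ii) *There is a point $x^*$ with $F(x^*)\ne0$ such that, for every sequence $\lambda_k\in(0,1)$ with $\lambda_k\to0$ and $\lambda_{k+1}/\lambda_k\to1$, the iteration $x_{k+1}=N_{\lambda_k}(x_k)$ converges to $x^*$ from a nonempty open set of starting points.*

In particular, on the residual set $\bigcap_\nu\mathcal O_\nu$ the number of extraneous attracting cycles tends to infinity as $\lambda\to0$. The second result covers all dimensions and the whole range of parameters of [1].

**Theorem 2.** *Let $n\ge2$ and $d\ge3$. There are $\lambda_0>0$ and a nonempty open subset of $\mathcal P(d,\dots,d)$ on which $N_\lambda$ has an extraneous attracting cycle for every $\lambda\in(0,\lambda_0]$. If $d$ is large enough, depending on $n$, there is a nonempty open subset on which this holds for every $\lambda\in(0,2)$.*

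In both theorems the system is fixed before the parameter is chosen. We know of no earlier result giving an open set of complex systems for which all small parameters fail.

The cause is the presence of Whitney cusps [17], which cannot be removed by perturbation when $n\ge2$. Near a cusp, $\lambda$ can be scaled out of (1). What remains is a rational map $T_\varepsilon$ that depends on one affine invariant $\varepsilon$ of the cusp. We prove that $T_\varepsilon$ has attracting cycles for an open and dense set of $\varepsilon$.

The last step of that proof adapts the creation of sinks at dissipative homoclinic tangencies, due to Gavrilov and Shilnikov [6] and Newhouse [11]; holomorphic versions appear in [2] and [5]. We also use Shilnikov's cross form of a map, in the holomorphic style of [8]. The main work is to produce both the dissipation and the tangency in every open set of parameters.

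In Section 2 we derive the limit map. Section 3 describes its large orbits, and Section 4 constructs its attracting cycles. Theorems 1 and 2 are proved in Sections 5 and 6. Section 7 contains examples and the limitations of the results.

## 2. Local behavior of the relaxed Newton's method near a cusp

Let $F$ be holomorphic near $x^*\in\mathbb C^2$, with $F'(x^*)$ of rank one, and put $\Delta=\det F'$. Let $\kappa$ be a nonvanishing holomorphic vector field that spans $\ker F'$ along $\{\Delta=0\}$. We call $x^*$ a *transversal cusp* if, at $x^*$,

$$d\Delta\ne0,\qquad \kappa\Delta=0,\qquad \kappa^2\Delta\ne0,\qquad F\notin\operatorname{im}F'.\tag{2}$$

Its *modulus* is

$$\varepsilon=\frac{\Delta''(\kappa,\kappa)}{\kappa^2\Delta}(x^*)-1,$$

where $\Delta''$ is the Hessian. Any other choice of $\kappa$ has the form $\varphi\kappa+\Delta\kappa_1$, and multiplies numerator and denominator by $\varphi(x^*)^2$. So $\varepsilon$ is well defined. Like method (1), it is invariant under affine changes in the source and linear changes in the target.

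Define

$$T_\varepsilon(u,b)=\Big(u-\frac1{b+u^2},\ b+\frac{\varepsilon}{(b+u^2)^2}\Big),\qquad G(u,b)=\frac{u^3}3+bu.$$

**Lemma 1.** *Let $x^*$ be a transversal cusp of modulus $\varepsilon$. There are affine coordinates $(u,a)$ centered at $x^*$ with the following property. Put $b=a+\varepsilon u^2$ and $A_s(u,b)=(su,s^2b)$. Then*

$$A_s^{-1}\circ N_{s^3}\circ A_s\longrightarrow T_\varepsilon\qquad(s\in\mathbb C,\ s\to0)$$

*locally uniformly on $\{b+u^2\ne0\}$.*

*Proof.* Choose coordinates in which $F(0)=(1,0)$ and $F'(0)=\operatorname{diag}(0,1)$. Give $u$ and $a$ the weights 1 and 2, and write $O_j$ for terms of weight at least $j$. Then

$$F_1=1+p_0u^2+p_1ua+p_2u^3+O_4,\qquad F_2=a+qu^2+O_3.$$

Take $\kappa=(\partial_aF_2,-\partial_uF_2)$. The condition $\kappa\Delta=0$ gives $p_0=0$. Hence

$$\Delta=p_1a+(3p_2-2p_1q)u^2+O_3,\qquad \kappa^2\Delta(0)=6(p_2-p_1q).$$

By (2) we can rescale $u$, $a$ and $F_2$ so that $p_1=1$ and $p_2-p_1q=1/3$. Then $q=\varepsilon$, $F_1=1+G(u,b)+O_4$ and $F_2=b+O_3$.

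The map $A_s$ also multiplies $a$ by $s^2$. Put
$$H_s=\big(s^{-3}(F_1-1),\,s^{-2}F_2\big)\circ A_s,$$
so that $H_s\to(G,b)$. In the rescaled coordinates $(u,a)$, the step $(\delta,\delta_a)$ of $N_{s^3}$ solves
$$H_s'\,(\delta,\delta_a)=-(1,0)-s^3H_s.$$
In the limit, $\delta_a=-2\varepsilon u\delta$ and $(b+u^2)\delta=-1$. The new value of $b$ is $a+\delta_a+\varepsilon(u+\delta)^2=b+\varepsilon\delta^2$. $\square$

## 3. Large orbits of the limit map

We use two standard facts repeatedly.

*Hurwitz's theorem.* Suppose that holomorphic maps into $\mathbb C^k$, defined on a domain of $\mathbb C^k$, converge uniformly to a map with an isolated zero. Then they eventually have isolated zeros converging to it. If the limit zero is nondegenerate, the nearby zero is unique and depends holomorphically on any parameters.

*Schwarz's lemma.* A holomorphic map of a disc into a compact subset of itself has a unique fixed point. This point depends holomorphically on parameters, and its multiplier has modulus less than one.

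To study large orbits of $T_\varepsilon$, we introduce a scale $h>0$ and put

$$T(u,b)=(u+\delta,\ b+\varepsilon\delta^2),\qquad \delta=-h/J,\qquad J=b+u^2.$$

For $q>0$, the map $A_{1/q}$ conjugates $T$ at scale $h$ to $T$ at scale $h/q^3$. Thus all these maps are conjugate to $T_\varepsilon$. They commute with $A_\omega$, where $\omega=e^{2\pi i/3}$.

By an *iterate* we mean a map $A_\omega^jT^m$ with $m\ge1$, considered near a point whose first $m$ steps are defined. An attracting fixed point of an iterate lies on an attracting cycle of $T$.

Away from $\Sigma=\{J=0\}$ we have $T=\Phi_h+O(h^2)$, where $\Phi$ is the flow

$$\dot u=-1/J,\qquad \dot b=0.$$

Along this flow $\dot G=-1$. Near $\Sigma$ we use the coordinates $[u,y]=(u,\,hy-u^2)$. In them $T$ makes a jump of finite size:

$$T[u,y]=(u+\delta,\ \varepsilon\delta^2-u^2+hy),\qquad \delta=-1/y.\tag{3}$$

Note that $A_\omega[u,y]=[\omega u,\omega^2y]$. Also, $A_{1/q}$ sends $[u,y]$ at scale $h$ to $[u/q,qy]$ at scale $h/q^3$.

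From now on $\varepsilon$ stays in a bounded set. All functions depend holomorphically on $\varepsilon$, which we often omit from the notation. We write $\ell=h\log(1/h)$.

**Lemma 2.** (i) *Let $c_0\ne0$, $\operatorname{Re}(z_0/c_0)\ge0$ and $(z_0-c_0)^2(z_0+2c_0)=3t>0$. Let $z(c)$ be the solution of $(z-c)^2(z+2c)=3t$ near $z_0$. There is a neighborhood $V$ of $c_0$ such that, for every $M$ and all small $h$, there is a holomorphic map $B(c,y)$ on $V\times\{|y|<M\}$ with*

$$T^{\lfloor t/h\rfloor}B(c,y)=[c,y],\qquad B(c,y)=(z(c),-c^2)+O(\ell).$$

(ii) *Let $x=(c+h^{1/3}\xi,\,-c^2)+O(h^{2/3})$, where $c$ is in a small fixed neighborhood of $-1$ and $\xi$ is in a compact subset of $\{\xi\ne0:|\arg\xi|<0.35\pi\}$. For small $h$, the point $\Phi_{2/3}(x)$ is close to $(0,-1)$, and*

$$T^{\lfloor 2/(3h)\rfloor}(x)=\Phi_{2/3}(x)+O(\ell).$$

*Proof.* We first identify the limiting trajectories. In (ii) the trajectory is $b=-1$, $-1<u\le0$, and it takes time $2/3$.

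In (i), start from $(z_0,-c_0^2)$ and put $\zeta=u/c_0$ and $Q(\zeta)=(\zeta-1)^2(\zeta+2)$. At time $s$ we have $Q(\zeta(s))=(1-s/t)Q(\zeta(0))$, so $\zeta$ moves in the direction $-Q/Q'$. At $\zeta=i\eta$ with $\eta$ real,

$$\operatorname{Re}\frac{Q'}{Q}=-\frac2{1+\eta^2}+\frac2{4+\eta^2}<0.$$

Hence $\zeta$ stays in the right half-plane. The trajectory therefore avoids $\Sigma$ for $s<t$ and reaches $(c_0,-c_0^2)$ at time $t$.

Next we study $T$ near $(c_0,-c_0^2)$, taking $c_0=-1$ in case (ii). Use the holomorphic coordinates

$$\gamma=\sqrt{-b}\approx c_0,\qquad v=(u-\gamma)\sqrt{(u+2\gamma)/3}.$$

Then $v^2=G+\frac23\gamma^3$ and $|J|\asymp|v|$, and the flow is $\dot v=-1/(2v)$, $\dot\gamma=0$. When $h/|v|$ is small, Taylor's formula gives

$$T(v,\gamma)=\Big(v-\frac h{2v},\ \gamma\Big)+O(h^2/|v|^2).\tag{4}$$

Suppose that $|v|^2/h$ exceeds a large constant. By Cauchy's estimates $T$ is then $C^1$-close to the identity on a ball of radius comparable to $|v|$. So it has an inverse branch that moves points by $O(h/|v|)$. The maps $T^{\pm1}$ act by

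$$(v^2,\gamma)\longmapsto(v^2\mp h,\gamma)+E,\qquad |E|\le Ch^2/|v|^2.$$

Let $v_0$ be small, with $|v_0|^2\ge Kh$ and $|\arg(\mp v_0^2)|\le3\pi/4$. Then $|v_0^2\mp jh|\ge\frac13(|v_0|^2+jh)$. Assume that $|v_i|^2\ge\frac14(|v_0|^2+ih)$ for $i<j$. The total error after $j$ steps is at most

$$4Ch\sum_{i<j}\frac1{K+i}\le\frac{4C}K\,jh.\tag{5}$$

For a large fixed $K$ this implies $|v_j|^2\ge\frac14(|v_0|^2+jh)$. The induction therefore continues up to a small fixed time $jh\le t_0$. The left side of (5) is $O(\ell)$. The ratios $v_{i+1}/v_i$ are close to 1, so $v_j$ follows the continuous branch of $\sqrt{v_0^2\mp jh}$.

Thus, after $\lfloor t_0/h\rfloor$ steps, the orbit is within $O(\ell)$ of the image of its starting point under $\Phi_{\pm t_0}$. The rest of the trajectory stays at a fixed distance from $\Sigma$. There $T^{\pm1}=\Phi_{\pm h}+O(h^2)$, and the usual convergence estimate for one-step methods keeps the error $O(\ell)$.

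In (ii) we have $-v_0^2=-c\,\xi^2h^{2/3}(1+o(1))$. The estimate applies in forward time and proves (ii).

In (i), choose the sign of $v$ so that the limiting trajectory arrives with $v>0$. The point $[c,y]$ has $v=O(h)$ and $\gamma=c+O(h)$. By (4), in the variable $w=v/\sqrt h$ the map $T$ converges to $(w-1/(2w),\gamma)$. This limit has a backward orbit $0,w_1,w_2,\dots$ with $0<w_i\to\infty$, and its derivative along this orbit is invertible.

Fix $k$ with $w_k^2>K$. For small $h$, a holomorphic branch of $T^{-k}$ sends $[c,y]$ to a point with $v=\sqrt h\,(w_k+o(1))$ and $\gamma=c+O(h)$. The estimate above, in backward time, completes the proof. $\square$

A jump (3), followed by a passage along the flow back to $\Sigma$, has the following limit as $h\to0$. A *move* of duration $t>0$ is a locally defined holomorphic function $c'=g(c,\varepsilon)$, together with a holomorphic jump $\delta(c,\varepsilon)$, such that, with $z=c+\delta$,

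$$c'^2+\varepsilon\delta^2=c^2,\qquad (z-c')^2(z+2c')=3t,\tag{6}$$

$$c'\delta\ne0,\qquad \operatorname{Re}(z/c')>0,\qquad z+c'+2\varepsilon\delta\ne0.\tag{7}$$

The Jacobian of (6) with respect to $(c',\delta)$ is $6c'(z-c')(z+c'+2\varepsilon\delta)$. So every solution of (6) and (7) extends to a move. Implicit differentiation gives

$$\partial_cg=\frac{(c+\varepsilon\delta)(z+c')}{c'(z+c'+2\varepsilon\delta)}.\tag{8}$$

A *chain* is a finite composition of moves and rotations $c\mapsto\omega c$ that begins with a move. For a chain $g$, put $y_g=-1/\delta$, where $\delta$ is its first jump.

**Lemma 3.** *Let $g$ be a chain defined near $(c_0,\varepsilon_0)$. There is a neighborhood of this point on which the following holds. For every $M$ and all small $h$, there are an iterate $R$ and holomorphic functions $X(u,y)$ and $Y(u,y)$, defined for $|y|<M$, such that*

$$R[u,Y(u,y)]=[X(u,y),y].\tag{9}$$

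*Moreover, $X(u,y)\to g(u)$ and $Y(u,y)\to y_g(u)$ uniformly as $h\to0$.*

*Proof.* Conditions (6) and (7) are invariant under multiplication of $(c,c',\delta)$ by $\omega$. The rotations can therefore be collected at the end, where they are realized by $A_\omega$. So assume that $g$ consists of $m$ moves.

Let $B_i$ be the map of Lemma 2(i) for the $i$-th move. Given $u_0=u$ and $y_m=y$, we must solve

$$T[u_{i-1},y_{i-1}]=B_i(u_i,y_i),\qquad 1\le i\le m,$$

for the pairs $(y_{i-1},u_i)$. By (3) and Lemma 2, the $i$-th equation converges to one equivalent to (6), with $c=u_{i-1}$, $c'=u_i$ and $\delta=-1/y_{i-1}$. The limit equation does not involve $y_i$. The Jacobian of the limit system is thus block triangular, with invertible diagonal blocks. Hurwitz's theorem gives the result. $\square$

We call (9) the *cross form* of $R$. Differentiating it shows that $Y_y\ne0$ and that, in the coordinates $[u,y]$,

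$$Y_y\,R'=\begin{pmatrix}X_uY_y-X_yY_u&X_y\\-Y_u&1\end{pmatrix},\qquad \det R'=\frac{X_u}{Y_y}.\tag{10}$$

We next show that chains can lead from any nonzero point to any other. Put

$$\rho=\frac{\varepsilon-1}{\varepsilon+1},\qquad \Omega=\{\varepsilon\ne-1:\rho^3\notin\mathbb R\}.$$

The set $\Omega$ is open and dense, and contains no real number.

**Lemma 4.** *Let $\alpha$ and $\beta$ be holomorphic and nonzero near $\varepsilon_0\in\Omega$. There is a chain $g$, defined near $(\alpha(\varepsilon_0),\varepsilon_0)$ and with $\partial_cg\ne0$, such that*

$$g(\alpha(\varepsilon),\varepsilon)-\beta(\varepsilon)$$

*has an isolated zero as close to $\varepsilon_0$ as we wish, and is as small at $\varepsilon_0$ as we wish.*

*Proof.* For $c\ne0$, the expression $z^2-c'^2=2c\delta+(1+\varepsilon)\delta^2$ has simple zeros at $\delta=0$ and $\delta=-2c/(1+\varepsilon)$. At these zeros we may take $z=c'=c$ and $z=c'=\rho c$, respectively. The corresponding values of $z+c'+2\varepsilon\delta$ are $2c$ and $-2c$.

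For small $t>0$, system (6) has solutions within $O(\sqrt t)$ of these two points, and they satisfy (7). They define moves of two kinds:

$$c'^3=c^3-\tfrac32\varepsilon t+O(t^{3/2}),\qquad c'=\rho c+O(\sqrt t).$$

Put $p=-c^3/\varepsilon$ and $\sigma=\rho^3$. Moves of the second kind approximate $p\mapsto\sigma p$. For $s>0$, the composition of $m$ moves of the first kind, with $t=2s/(3m)$, converges to $p\mapsto p+s$ as $m\to\infty$, provided the segment $[p,p+s]$ avoids 0. These approximations are uniform on fixed neighborhoods in $(c,\varepsilon)$.

Let $p_\alpha$ and $p_\beta$ correspond to $\alpha$ and $\beta$. By inserting a multiplication by $\sigma$ at the beginning or at the end, we may assume that both are nonreal at $\varepsilon_0$. Apply translations by $s_0,\dots,s_k$, separated by multiplications by $\sigma$. We need

$$\sigma^kp_\alpha+\sum_{j=0}^ks_j\sigma^{k-j}=p_\beta.\tag{11}$$

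Since $\sigma(\varepsilon_0)$ is not real, for large $k$ the numbers $1,\sigma,\dots,\sigma^k$ lie in no closed half-plane through 0. The solutions of (11) at $\varepsilon_0$ with all $s_j>0$ then form a nonempty open subset of a real affine space of dimension $k-1\ge1$.

The imaginary parts of the $k-1$ intermediate horizontal segments determine all the $s_j$, again because $\sigma$ is not real. So they are affine coordinates on this space, and a generic solution has no segment through 0.

The powers of $\sigma$ are linearly independent functions of $\varepsilon$. Hence at most one vector $(s_j)$ satisfies (11) identically, and for a generic solution $\varepsilon_0$ is an isolated zero of (11).

A final rotation selects the correct cube root. We have obtained a uniform limit of chains, with nonzero derivative in $c$, for which $\varepsilon_0$ is an isolated zero. Hurwitz's theorem and Cauchy's estimates complete the proof. $\square$

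## 4. Attracting cycles of the limit map

Let $\mathcal E_\nu$ be the set of $\varepsilon\in\mathbb C$ for which $T_\varepsilon$ has at least $\nu$ attracting cycles in $\mathbb C^2\setminus\Sigma$.

**Theorem 3.** *For every $\nu\ge1$, the set $\mathcal E_\nu$ is open and dense in $\mathbb C$.*

*Proof.* Attracting cycles persist under perturbation, so $\mathcal E_\nu$ is open. We show that every disc $U\subset\Omega$ contains parameters for which $T_\varepsilon$ has an attracting cycle reaching arbitrarily large values of $|u|$. Density then follows by induction on $\nu$, since the cycles already found stay bounded on a small disc.

**Step 1. A closed chain with zero derivative.** Let $r=\sqrt{1-1/\varepsilon}$ with $\operatorname{Re}r>0$. This number is not real. Choose a holomorphic function $f$ on $U$ with

$$f^3r^3(r-1)^2(r+2)=3.$$

The values $c=f$, $\delta=-f/\varepsilon$, $c'=rf$ and $z=r^2f$ satisfy (6) with $t=1$. They satisfy (7), because $z/c'=r$ and $z+c'+2\varepsilon\delta=(r-1)(r+2)f$.

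After shrinking $U$, we obtain a move $g_0$ defined near the graph of $f$. By (8), $\partial_cg_0$ vanishes exactly where $c+\varepsilon\delta=0$, which is on this graph.

Apply Lemma 4 with $\alpha=rf$ and $\beta=f$. It gives a chain $g_1$ with $\partial_cg_1\ne0$, such that $g_1(rf)=f$ has an isolated solution $\varepsilon_0\in U$. Put $g=g_1\circ g_0$ and $c_0=f(\varepsilon_0)$. At $\varepsilon_0$,

$$g(c_0)=c_0,\qquad \partial_cg(c_0)=0.$$

Continue the fixed point as $c_*(\varepsilon)$, with multiplier $\mu(\varepsilon)$. If $\mu(\varepsilon)=0$, then $c_*=f$, and hence $g_1(rf)=f$. So $\varepsilon_0$ is an isolated zero of $\mu$.

**Step 2. A fixed point with small determinant.** Multiples of a disc or bidisc are taken about its center. Choose a small disc $D$ centered at $c_0$, with $0\notin2D$, and a disc $U_0\subset U$ centered at $\varepsilon_0$, such that Lemma 3 applies on $2D\times U_0$ and $g(2D\times U_0)\subset\frac14D$. Choose $M$ with $|y_g|<M/4$ there, and put $\mathcal B=D\times\{|y|<M\}$.

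Let $R_h$ be the iterate associated with $g$, and $(X_h,Y_h)$ its cross form. If $h_0$ is small, then $(X_h,Y_h)$ maps $2\mathcal B$ into $\frac13\mathcal B$ for all $h\le h_0$ and $\varepsilon\in U_0$.

Give $\mathcal B$ the maximum of the Poincaré metrics of its factors. By the Schwarz–Pick lemma, $(X_h,Y_h)$ is a contraction of $\mathcal B$. Its fixed point $p_h(\varepsilon)$ is a fixed point of $R_h$.

As $h\to0$, the function $\partial_uX_h(p_h(\varepsilon))$ converges to $\mu(\varepsilon)$. Fix $h_0$ so small that this function, for $h=h_0$, has a zero in $U_0$. By (10), there is a disc $U_1\subset U_0$ on which

$$|\det R_{h_0}'(p_{h_0})|<\tfrac12.\tag{12}$$

The disc $U_1$ may be extremely small. To find a tangency inside it, we pass to a much smaller $h$.

**Step 3. Change of scale.** Fix $q>1$ so close to 1 that $D/q\subset2D$ and that multiplication by $q^{\pm1}$ maps each factor of $\frac13\mathcal B$ into the same factor of $\frac12\mathcal B$. Put $h_j=h_0q^{-3j}$. For $h=h_L$ and $k\ge1$, consider the sequence of scales

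$$h_L,\dots,h_1,\ \underbrace{h_0,\dots,h_0}_{k\text{ times}},\ h_1,\dots,h_L.$$

Let $W_k$ be the composition of the corresponding maps $R_{h_j}$, with the changes of scale inserted. It is an iterate at scale $h$.

We construct a cross form for $W_k$ on $\mathcal B$. Let $(X_{(i)},Y_{(i)})$ be the cross form of the $i$-th map, and $(u_i,y_i)$ its variables. Consecutive pieces of orbit join precisely when

$$u_{i+1}=q_i^{-1}X_{(i)}(u_i,y_i),\qquad y_i=q_i^{-1}Y_{(i+1)}(u_{i+1},y_{i+1}).\tag{13}$$

Here $q_i\in\{q^{-1},1,q\}$, and $q_i^3$ is the ratio of the $i$-th scale to the next. Prescribe the first $u_i$ to be $u$ and the last $y_i$ to be $y$.

Each right side of (13) maps $\mathcal B$ into half of one of its factors. It is therefore $\frac12$-Lipschitz for the Poincaré metrics. So (13) has a unique solution, holomorphic in $(u,y,\varepsilon)$. This gives the cross form $(X^k,Y^k)$ of $W_k$, with values in $\frac13\mathcal B$.

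Only neighboring indices interact in (13). Iterating the Lipschitz bound shows that a change in the data or in the sequence of scales, made $m$ places away from an index, changes the solution at that index by $O(2^{-m})$. This has two consequences as $k\to\infty$ with $L$ fixed.

First, there are holomorphic functions $\mathcal U_h$ and $\mathcal S_h$ such that

$$X^k(u,y)\to\mathcal U_h(y),\qquad Y^k(u,y)\to\mathcal S_h(u).\tag{14}$$

Second, all but a bounded number of the $k$ middle points $(u_i,y_i)$ are close to $p_{h_0}$. The remaining factors of $\det W_k'$ are bounded, since $X_u/Y_y$ is holomorphic on $2\mathcal B$ at each of the finitely many scales. By (12),

$$\det W_k'\,[u,Y^k(u,y)]\to0\quad\text{locally uniformly on }\mathcal B\times U_1.\tag{15}$$

Now let $L\to\infty$. For any fixed number of the last maps, the successive values $a_i=X_{(i)}(u_i,y_i)$ satisfy $a_{i+1}=g(a_i/q)+o(1)$. The map $a\mapsto g(a/q)$ sends $D$ into $\frac14D$; let $\alpha(\varepsilon)$ be its fixed point. It follows that

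$$\mathcal U_h(y)\to\alpha(\varepsilon)\quad\text{uniformly as }h=h_L\to0.\tag{16}$$

**Step 4. A tangency.** We find an iterate that, for some parameter in $U_1$, maps the graph of $\mathcal U_h$ tangentially onto a point of the graph of $\mathcal S_h$.

Apply Lemma 4, inside $U_1$, to the functions $g(\alpha(\varepsilon),\varepsilon)$ and $-1/\rho$. Composing the resulting chain with $g$, we obtain a chain $g^-$ that begins with $g$ and has this property: with $c(\varepsilon)=g^-(\alpha(\varepsilon),\varepsilon)$,

$$\rho\,c(\varepsilon)+1\ \text{ has an isolated zero }\varepsilon_2\in U_1.\tag{17}$$

Lemma 4 also gives a chain $g^+$ with $g^+(1,\varepsilon_2)\in\frac12D$. Let $(X^\pm,Y^\pm)$ be the cross forms associated with $g^\pm$. In the rest of this step, $\varepsilon$ lies in a small fixed neighborhood of $\varepsilon_2$ and $h=h_L\to0$.

*(a) Pulling back the graph of $\mathcal S_h$.* Let $B$ be the map of Lemma 2(i) for $c_0=1$, $z_0=0$ and $t=2/3$. For $w$ near 1 and $|y|<M$, put

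$$Z(w,y)=B(w,Y^+(w,y)).$$

An iterate $P^+$ sends $Z(w,y)$ to $[X^+(w,y),y]$. Both $w$ and $y$ can be read off holomorphically from the forward orbit of $Z(w,y)$. So $Z$ is locally biholomorphic.

By Schwarz's lemma, the equation $y=\mathcal S_h(X^+(w,y))$ has a unique solution $y(w)$, and this solution is simple. Hence $(y-\mathcal S_h(u))\circ P^+$ is a local defining function, with nonzero differential, for the curve $\Gamma=\{Z(w,y(w))\}$.

Put

$$\Theta(u,b)=G(u,b)+\tfrac23(-b)^{3/2},$$

using the principal branch near $b=-1$. The functions $\Theta$ and $b$ are coordinates near $(0,-1)$, and $\dot\Theta=-1$ along the flow. By Lemma 2(i), $(\Theta,b)=(\frac23,-w^2)+O(\ell)$ on $\Gamma$. So, in a fixed neighborhood of $(0,-1)$, the curve $\Gamma$ is also defined by

$$\Theta-\tfrac23-e(b,\varepsilon)=0,\qquad e\text{ holomorphic},\quad e=O(\ell).\tag{18}$$

*(b) Pushing forward the graph of $\mathcal U_h$.* Let $\delta$ vary near $-2c/(1+\varepsilon)$. Because $g^-$ begins with $g$, we have $|Y^-|<M/3$ for small $h$. By (16) and Schwarz's lemma, the equation
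$$y=Y^-(\mathcal U_h(y),-1/\delta)$$
has a unique holomorphic solution. An iterate sends the corresponding point $[\mathcal U_h(y),y]$ to $[c+o(1),-1/\delta]$.

By (3), one more step produces a curve that converges uniformly to

$$\delta\longmapsto(c+\delta,\ \varepsilon\delta^2-c^2).$$

On this limit curve $J=2c\delta+(1+\varepsilon)\delta^2$. At $\delta=-2c/(1+\varepsilon)$ we have

$$J=0,\qquad \frac{dJ}{d\delta}=-2c,\qquad u=\rho c,\qquad \frac{db}{dJ}=\beta:=\frac{2\varepsilon}{1+\varepsilon}.$$

We may therefore parametrize the actual curve by $J$, in a fixed disc about 0:

$$u=c_h+O(J),\qquad b=-c_h^2+\beta_hJ+O(J^2).$$

The coefficients are holomorphic in $\varepsilon$, with $c_h\to\rho c$ and $\beta_h\to\beta$.

Choose $\xi_2$ with

$$(1+2\varepsilon_2)\,\xi_2^3=-\beta(\varepsilon_2),\qquad |\arg\xi_2|\le\pi/3.$$

This is possible with $\xi_2\ne0$, because $\varepsilon_2$ is not real. Set $J=-h^{2/3}/\xi$, with $\xi$ near $\xi_2$. The next jump is $h^{1/3}\xi$, and it leads to the point $x$ with coordinates

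$$u=c_h+h^{1/3}\xi+O(h^{2/3}),\qquad b=-c_h^2+h^{2/3}\Big(\varepsilon\xi^2-\frac{\beta_h}\xi\Big)+O(h^{4/3}).$$

By (17), $c_h$ is close to $-1$. So at $(c_h,-c_h^2)$ we have

$$\Theta=-\tfrac43c_h^3,\qquad \Theta_u=0,\qquad \Theta_{uu}=\Theta_b=2c_h.$$

Hence

$$\Theta(x)=-\tfrac43c_h^3+c_hh^{2/3}\Big((1+2\varepsilon)\xi^2-\frac{2\beta_h}\xi\Big)+O(h).$$

*(c) Matching.* By Lemma 2(ii), a further $\lfloor2/(3h)\rfloor$ steps bring $x$ near $(0,-1)$ and lower $\Theta$ by $\frac23+O(\ell)$. At the resulting point, the left side of (18) is the holomorphic function

$$\psi(\xi,\varepsilon)=-\tfrac43(c_h^3+1)+c_hh^{2/3}\Big((1+2\varepsilon)\xi^2-\frac{2\beta_h}\xi\Big)+O(\ell).$$

Since $\ell=o(h^{2/3})$, Cauchy's estimates give

$$(\psi,\ h^{-2/3}\psi_\xi)\longrightarrow\Big(-\tfrac43\big((\rho c)^3+1\big),\ \ 2\rho c\big((1+2\varepsilon)\xi+\beta\xi^{-2}\big)\Big).$$

By (17) and the choice of $\xi_2$, the limit has an isolated zero at $(\xi_2,\varepsilon_2)$. Fix $L$ so large that $\psi=\psi_\xi=0$ has an isolated solution $(\xi_*,\varepsilon_*)$ nearby, with $\varepsilon_*\in U_1$.

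Let $P=(P_1,P_2)$, written in the coordinates $[u,y]$, be the iterate formed by the steps in (b) and (c) followed by $P^+$. Put

$$\Psi(y,\varepsilon)=(P_2-\mathcal S_h\circ P_1)(\mathcal U_h(y),y).$$

The starting value $y$ in (b) is a holomorphic function of $\xi$, and $\xi$ can be read off holomorphically from the forward orbit. So $(\xi,\varepsilon)\mapsto(y,\varepsilon)$ is locally biholomorphic. By (a), $\Psi$ and $\psi$ differ locally by a nonvanishing factor. We conclude that

$$\Psi=\Psi_y=0\ \text{ has an isolated solution }(y_*,\varepsilon_*).\tag{19}$$

Here $|y_*|<M$, and the corresponding value of $P_1$ lies in $D$.

**Step 5. The attracting cycle.** Keep $L$ fixed and let $k\to\infty$. Consider the three equations

$$P(X^k(u,y),y)=(u,Y^k(u,y)),\qquad \operatorname{tr}\big(P'\cdot Y^k_y\,W_k'\big)=0\tag{20}$$

in the unknowns $(u,y,\varepsilon)$. The derivatives are taken along the orbit of $[u,Y^k(u,y)]$. By (10) and (14),

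$$Y_y^k\,W_k'\longrightarrow\begin{pmatrix}\mathcal U_h'(y)\\1\end{pmatrix}\begin{pmatrix}-\mathcal S_h'(u)&1\end{pmatrix}.$$

The limit of (20) is therefore equivalent to

$$u=P_1(\mathcal U_h(y),y),\qquad \Psi=0,\qquad \Psi_y=0.$$

This system has an isolated solution by (19). By Hurwitz's theorem, (20) has a nearby solution for every large $k$.

At this solution, $[u,Y^k(u,y)]$ is a fixed point of the iterate $P\circ W_k$. Its derivative has trace zero, because $Y_y^k\ne0$. Its determinant tends to zero by (15). Both eigenvalues tend to zero, so the fixed point is attracting for large $k$.

The corresponding cycle of $T_\varepsilon$ contains a point with $u\in h^{-1/3}D$. Since $L$ can be taken as large as we wish, the proof is complete. $\square$

## 5. Attracting cycles for generic systems in two variables

We now transfer Theorem 3 to polynomial systems.

**Lemma 5.** *Let $d_1\ge3$ and $d_2\ge2$, and let $\mathcal E\subset\mathbb C$ be open and dense. The systems having a transversal cusp with modulus in $\mathcal E$ contain an open and dense subset of $\mathcal P=\mathcal P(d_1,d_2)$.*

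*Proof.* Let $\mathcal I$ be the set of pairs $(F,x)\in\mathcal P\times\mathbb C^2$ such that $x$ is a transversal cusp of $F$ and $\partial_2F_2(x)\ne0$. With $\kappa=(\partial_2F_2,-\partial_1F_2)$, it is a Zariski open subset of the algebraic set $\{\Delta=\kappa\Delta=0\}$.

By (2), the differentials of $\Delta$ and $\kappa\Delta$ with respect to $x$ are independent on $\mathcal I$. Hence $\mathcal I$ is a smooth variety, and the projection $\pi:\mathcal I\to\mathcal P$ is locally biholomorphic. The modulus is a holomorphic function on $\mathcal I$.

The system

$$F^\varepsilon(u,a)=\big(1+(\tfrac13+\varepsilon)u^3+ua,\ \ a+\varepsilon u^2\big)\tag{21}$$

belongs to $\mathcal P$ and has a transversal cusp of modulus $\varepsilon$ at 0. Let $\mathcal I_0$ be the connected component of $\mathcal I$ containing all the pairs $(F^\varepsilon,0)$.

The set $\pi(\mathcal I_0)$ is nonempty and open. It is constructible by Chevalley's theorem, so it is dense. On $\mathcal I_0$ the modulus is nonconstant, and hence is an open map. The preimage of $\mathcal E$ is therefore open and dense in $\mathcal I_0$, and its projection is open and dense in $\mathcal P$. $\square$

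*Proof of Theorem 1.* Apply Lemma 5 to $\mathcal E_\nu$. Let $\mathcal O_\nu$ be the intersection of the resulting set with the open dense set of systems that have a simple zero. Take $F\in\mathcal O_\nu$, and let $x^*$ be a transversal cusp with modulus $\varepsilon\in\mathcal E_\nu$. By (2), $F(x^*)\ne0$.

(i) By Lemma 1, the $\nu$ attracting cycles of $T_\varepsilon$ persist as distinct attracting cycles of $A_s^{-1}N_{s^3}A_s$ for all small complex $s\ne0$. The corresponding cycles of $N_\lambda$, where $\lambda=s^3$, lie within $O(|\lambda|^{1/3})$ of $x^*$. So they contain no zero of $F$.

(ii) An attracting cycle of $T_\varepsilon$ has a compact neighborhood $K$, disjoint from $\Sigma$, with $T_\varepsilon(K)\subset\operatorname{int}K$. Put $s_k=\lambda_k^{1/3}$ and $w_k=A_{s_k}^{-1}x_k$. Then

$$w_{k+1}=A_{s_k/s_{k+1}}\big(A_{s_k}^{-1}N_{\lambda_k}A_{s_k}\big)(w_k).$$

These maps converge to $T_\varepsilon$ uniformly on $K$. From some index $k_0$ on, they map $K$ into itself. Hence $x_k\to x^*$ whenever $x_{k_0}\in A_{s_{k_0}}K$.

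At a simple zero of $F$, the derivative of $N_{\lambda_k}$ is the invertible matrix $(1-\lambda_k)I$. So $N_{\lambda_{k_0-1}}\circ\dots\circ N_{\lambda_0}$ is a dominant rational map. The image of the set on which all these steps are defined is dense, and meets the interior of $A_{s_{k_0}}K$. The preimage of this interior is the required open set. $\square$

## 6. Extension to all dimensions and all relaxation parameters

For $n\ge3$, cusps form a manifold of dimension $n-2$, and orbits can drift along it. In the example below, the contraction in these directions is only of order $\lambda$. We must therefore check that a perturbation changes the drift by a small multiple of $\lambda$.

**Lemma 6.** *Let $n\ge2$ and $\varepsilon\in\mathcal E_1\setminus\{0\}$. Put $F_*(u,a,y)=(F^\varepsilon(u,a),y)$, where $y\in\mathbb C^{n-2}$. There are $\eta,\lambda_0>0$ with the following property. If $F$ is holomorphic and $\|F-F_*\|<\eta$ on the unit polydisc, then $N_\lambda$ has an extraneous attracting cycle for every $\lambda\in(0,\lambda_0]$.*

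*Proof.* Let $\Delta=\det F'$. Let $\kappa$ be the vector field with first coordinate 1 that annihilates $F_2,\dots,F_n$. For $F_*$, the equations $\Delta=\kappa\Delta=0$ read
$$a+(1+\varepsilon)u^2=0,\qquad 2u=0.$$
For nearby $F$ they define a holomorphic graph $p(z)$ close to $(0,0,z)$, for $z$ in a fixed neighborhood of $0\in\mathbb C^{n-2}$.

At $p(z)$, the vector $k(z)=\kappa(p(z))$ spans $\ker F'$. By Jacobi's formula for the derivative of a determinant, $\kappa\Delta=0$ says that $F''(k,k)\in\operatorname{im}F'$. Let $e(z)$ be the vector with first coordinate zero such that

$$F'e=\frac1{2\varepsilon}F''(k,k).$$

The map $\Lambda(u,a,z)=p(z)+uk(z)+ae(z)$ is close to the identity, and equals it when $F=F_*$.

Let $e_1,\dots,e_n$ be the standard basis. At $p(z)$, use affine coordinates $(u,a,y)$ in the source with basis $k,e,e_3,\dots,e_n$. In the target use the basis $F,F'e,F'e_3,\dots,F'e_n$, evaluated at $p(z)$. Give $u,a,y$ the weights $1,2,3$.

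By the choice of $e$, the monomials $a$ and $u^2$ occur only in the second component. So $F$ takes the form $(1+O_3,O_2,O_3)$. Rescale $(u,a,y)$ by $(s,s^2,s^3)$, where $\lambda=s^3$. As in Lemma 1, the rescaled Newton step extends holomorphically to $s=0$, for $y=0$ and $(u,a)$ near a given attracting cycle of $T_\varepsilon$. Thus

$$N_\lambda\Lambda(su,s^2a,z)=\Lambda(su',s^2a',z)+s^3(0,0,y'),$$

where $u',a',y'$ are holomorphic in $(u,a,z,s)$ and depend continuously on $F$.

Apply $\Lambda^{-1}$ and put $w=(u,a+\varepsilon u^2)$. We find that $N_\lambda$ is conjugate to

$$(w,z)\longmapsto\big(R(w,z,s),\ z+s^3V(w,z,s)\big),$$

where $R$ and $V$ are holomorphic, also at $s=0$, and depend continuously on $F$. For $F=F_*$ we have $R(w,z,0)=T_\varepsilon(w)$ and $V=-z$.

Let $w_0$ be a point of the cycle and $m$ its period. Choose a norm in which $T_\varepsilon^m$ contracts a ball of small radius $r$ about $w_0$. On $\{\|w-w_0\|\le r,\ \|z\|\le r\}$, the $m$-th iterate of our map is

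$$(w,z)\longmapsto\big(T_\varepsilon^m(w)+E_1,\ (1-m\lambda)z+\lambda E_2\big).$$

The terms $E_1$ and $E_2$ are as small as we wish in $C^1$ when $\eta$ and $\lambda_0$ are small. For $0<\lambda\le\lambda_0$, this map sends the product of balls into itself and is a contraction in the maximum norm. Its fixed point gives an attracting cycle. The cycle is extraneous, since $F_1$ is close to 1 along it. $\square$

*Proof of Theorem 2.* The map $F_*$ has degree at most 3, so Lemma 6 gives the first assertion.

For the second, let $\mu\in[\lambda_0,2]$, $p\in\mathbb C^n$ and $p'=p+(1,\dots,1)$. Define a holomorphic map near the closed polydiscs of radius $1/4$ about these points by

$$F_i(x)=(x_i-p_i')^\mu\ \text{ near }p,\qquad F_i(x)=(x_i-p_i)^\mu\ \text{ near }p',$$

with any choice of branches. Then $N_\mu$ is identically $p'$ near $p$, and identically $p$ near $p'$. The extraneous attracting cycle $\{p,p'\}$ persists under small uniform perturbations of $F$ and for $\lambda$ in an open interval about $\mu$. This interval does not depend on $p$.

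Finitely many of these intervals cover $[\lambda_0,2]$. Place the corresponding pairs of polydiscs so that their projections to the first coordinate are disjoint from one another and from the closed unit disc. On the unit polydisc take the map $F_*$.

A single polynomial map approximates all these local maps at once. To obtain it, replace each local map by a Taylor polynomial. Then combine these using polynomials in $x_1$ that approximate the indicator functions of the projections, which exist by Runge's theorem.

A sufficiently good approximation has an extraneous attracting cycle for every $\lambda\in(0,2)$. So does every nearby system in $\mathcal P(d,\dots,d)$, for any $d$ at least as large as its degree. $\square$

## 7. Examples and final remarks

**Example 1. The Newton flow does not detect the cycles.** The system $F^\varepsilon$ in (21) is proper and has three simple zeros, given by $u^3=-3$ and $a=-\varepsilon u^2$. It is obtained from $F^0$ by the polynomial change of variables $(u,a)\mapsto(u,a+\varepsilon u^2)$. Hence the Newton flows of all these systems are conjugate, and each converges from almost every point.

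For $\varepsilon=0$, method (1) multiplies $a$ by $1-\lambda$. For $0<\lambda<1$, every cycle therefore lies on the line $a=0$. There the method is the relaxed iteration for cube roots, which has no extraneous attracting cycle [13]. In contrast, for $\varepsilon$ in the open dense set $\mathcal E_1$, such a cycle exists for every small $\lambda\ne0$.

For these $\varepsilon$, the proof of Theorem 1(ii) also applies to $\lambda_k=(k+2)^{-\theta}$ with $0<\theta\le1$. The iteration converges to the origin from an open set, although $\sum\lambda_k=\infty$ and $F^\varepsilon(0)=(1,0)$.

**Example 2. Quadratic systems.** If $d_1=d_2=2$, then $p_2=0$ in the proof of Lemma 1, and every transversal cusp has modulus $-1/3$. Theorem 3 says nothing about this single value, so our results do not cover quadratic systems.

**Remark 1.** The proofs give no explicit element of $\mathcal E_1$ and no estimate of the measure of $\mathcal O_\nu$. For $n\ge3$ we obtain a nonempty open set of systems, and we do not prove density.

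**Remark 2.** The basins of the cycles are small. If $F$ is proper with simple zeros, convergence of Euler's scheme implies that, within any bounded set, the measure of the failing starting points tends to zero as $\lambda\to0^+$. For the systems in Theorem 1, failure nevertheless occurs on an open set for every small $\lambda$.

## References

[1] I. K. Argyros, J. M. Gutiérrez, Á. A. Magreñán, and N. Romero, *Convergence of the relaxed Newton's method*, J. Korean Math. Soc. **51** (2014), 137–162.

[2] G. T. Buzzard, *Infinitely many periodic attractors for holomorphic maps of 2 variables*, Ann. of Math. **145** (1997), 389–417.

[3] J. T. Campbell and J. T. Collins, *Specifying attracting cycles for Newton maps of polynomials*, arXiv:1208.5687.

[4] M. Flexor and P. Sentenac, *Algorithmes de Newton généralisés*, C. R. Acad. Sci. Paris Sér. I Math. **308** (1989), 445–448.

[5] E. A. Gavosto, *Attracting basins in $\mathbb P^2$*, J. Geom. Anal. **8** (1998), 433–440.

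[6] N. K. Gavrilov and L. P. Shilnikov, *On three-dimensional dynamical systems close to systems with a structurally unstable homoclinic curve. I, II*, Math. USSR-Sb. **17** (1972), 467–485; **19** (1973), 139–156.

[7] F. v. Haeseler and H. Kriete, *Surgery for relaxed Newton's method*, Complex Variables Theory Appl. **22** (1993), 129–143.

[8] J. H. Hubbard and R. W. Oberste-Vorth, *Hénon mappings in the complex domain. II*, in Real and Complex Dynamical Systems, Kluwer, Dordrecht, 1995, 89–132.

[9] J. H. Hubbard and P. Papadopol, *Newton's method applied to two quadratic equations in $\mathbb C^2$ viewed as a global dynamical system*, Mem. Amer. Math. Soc. **191** (2008), no. 891.

[10] C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math. **125** (1987), 467–493.

[11] S. E. Newhouse, *Diffeomorphisms with infinitely many sinks*, Topology **13** (1974), 9–18.

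[12] S. Pal, *Relaxed Newton's method as a family of root-finding methods: dynamics and convergence*, arXiv:2603.11591.

[13] S. Plaza and N. Romero, *Attracting cycles for the relaxed Newton's method*, J. Comput. Appl. Math. **235** (2011), 3238–3244.

[14] D. Saupe, *Discrete versus continuous Newton's method: a case study*, Acta Appl. Math. **13** (1988), 59–80.

[15] S. Smale, *A convergent process of price adjustment and global Newton methods*, J. Math. Econom. **3** (1976), 107–120.

[16] H. Sumi, *Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods*, arXiv:1608.05230.

[17] H. Whitney, *On singularities of mappings of Euclidean spaces. I. Mappings of the plane into the plane*, Ann. of Math. **62** (1955), 374–410.
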